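\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\class}{\mathcal{C}_n(\eps,\beta)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nonconvex phase synchronization:\\ the sharp threshold for worst-case noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares phase synchronization maximizes $x^*Cx$ over vectors of $n$ phases, where $C=zz^*+\Delta$. Boumal proved that the generalized power method finds the global optimum for every $\Delta$ with $\op{\Delta}\lesssim n^{2/3}$ and $\|\Delta z\|_\infty\lesssim n^{2/3}\sqrt{\log n}$. Liu, Yue and So raised the first bound to $n^{3/4}$. We raise it to $n^{5/6}/\sqrt{\log n}$ and show that this is optimal. More generally, we determine the exact trade-off between the two norms, including the constant, whenever both are $o(n)$. Past this threshold we bound the optimality gap of the method. Polynomially far past it, beating our bound by more than a constant factor is NP-hard. Finally, with suitable inertia, a random start can replace spectral initialization for every $\Delta$ with $\op{\Delta}\lesssim n/\log^{3/2}n$.
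\end{abstract}

\section{Introduction}

In phase synchronization, an unknown vector
\[
z\in\Cn_1=\{x\in\Cn:|x_1|=\dots=|x_n|=1\},\qquad n\ge2,
\]
is observed through the Hermitian matrix $C=zz^*+\Delta$ of its noisy relative phases. The least-squares estimator of $z$ solves
\begin{equation}\label{eq:P}\tag{P}
\max_{x\in\Cn_1}\ f(x)=x^*Cx .
\end{equation}
A global phase does not affect $f$. Uniqueness is therefore always meant up to phase, and errors are measured by $d(x,y)=\min_\theta\|xe^{\ii\theta}-y\|_2$.

Given an inertia parameter $\alpha\ge0$ and $\tilde C=C+\alpha I$, the \emph{generalized power method} (GPM) iterates
\[
x^{(k+1)}=T(x^{(k)}),\qquad
T(x)_j=\begin{cases}(\tilde Cx)_j/|(\tilde Cx)_j|&\text{if }(\tilde Cx)_j\ne0,\\ x_j&\text{otherwise.}\end{cases}
\]
Its usual starting point is the \emph{eigenvector estimator}, made of the phases of a leading eigenvector of $C$. The main theorem of Boumal \cite[Thm.~3]{boumal} guarantees convergence from there to the unique optimum of \eqref{eq:P} when $\tilde C\succeq0$, $\alpha\le\op{\Delta}$ and
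\begin{equation}\label{eq:old}
\op{\Delta}\le\tfrac1{28}n^{2/3},\qquad\|\Delta z\|_\infty\le\tfrac1{28}n^{2/3}\sqrt{\log n}.
\end{equation}
This is a worst-case statement: $\Delta$ need not be random and may depend on $z$. To our knowledge, the strongest statement of this kind is that of Liu, Yue and So \cite[Thm.~3]{lys}, who allow $\op{\Delta}\le n^{3/4}/312$ and $\|\Delta z\|_\infty\le n/24$. In this paper we find how far such guarantees extend.

For $\eps,\beta>0$, let $\class$ be the set of Hermitian matrices $C=zz^*+\Delta$ with $z\in\Cn_1$ and
\[
\op{\Delta}\le\eps n,\qquad\|\Delta z\|_\infty\le\beta n .
\]
For such a matrix, let $\rho$ be any number with $\|\Im(\bar z\odot\Delta z)\|_2\le\rho n^{3/2}$. The choice $\rho=\beta$ is always valid, and only Corollary~\ref{cor:semi} needs another one. The quantity which governs the problem is
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\eps,\rho)=\sqrt n\max_{0\le t\le\min(\rho,\eps)}t\sqrt{\eps^2-t^2}
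=\begin{cases}\sqrt n\,\rho\sqrt{\eps^2-\rho^2}&\text{if }\rho\le\eps/\sqrt2,\\ \sqrt n\,\eps^2/2&\text{otherwise.}\end{cases}
\end{equation}
We also set
\[
\gamma=1-\beta-\sqrt\Gamma,\qquad\eta=\eps+\alpha/n .
\]
Here is the main result.

\begin{theorem}\label{thm:gpm}
Let $C\in\class$ and $\gamma\ge12\eta$. Then \eqref{eq:P} has a unique global optimum $\hat x$. If $|z^*x^{(0)}|\ge n/2$, which holds for the eigenvector estimator, then the iterates of GPM satisfy
\[
d(x^{(k)},\hat x)\le2\sqrt n\,(3\eta/\gamma)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The hypotheses \eqref{eq:old} with $\alpha\le\op{\Delta}$ imply $\gamma\ge12\eta$ for every $n\ge2$. The companion result on the landscape \cite[Thm.~4]{boumal} extends to the new regime too.

\begin{theorem}\label{thm:landscape}
Let $C\in\class$ and $\gamma\ge12\eps$. Then, up to phase, the global optimum is the only second-order critical point of \eqref{eq:P}.
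\end{theorem}

When $\eta$ and $\beta$ tend to zero, both theorems apply for large $n$ as soon as $\limsup\Gamma<1$. The constant $1$ is optimal in both.

\begin{theorem}\label{thm:sharp}
Let $\eps,\beta$ depend on $n$, with $\eps\to0$ and $\liminf\Gamma(\eps,\beta)>1$. For all large $n$, the set $\class$ contains
\begin{enumerate}
\item[(a)] a matrix for which the optimum is not unique and GPM, started at the eigenvector estimator with any $\alpha\ge0$, has $\sup_kf(x^{(k)})<\max f$;
\item[(b)] a matrix for which \eqref{eq:P} has a local maximizer which is not global.
\end{enumerate}
\end{theorem}

The table lists the resulting bounds on $\op{\Delta}$ in three cases, for large $n$ and, in Theorem~\ref{thm:gpm}, $\alpha=o(n)$. The middle row keeps the second hypothesis of \eqref{eq:old} unchanged.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cc|cc}
Bound on $\|\Delta z\|_\infty$&Boumal \cite{boumal}&Liu et al.\ \cite{lys}&Theorem~\ref{thm:gpm}&GPM can fail at\\ \hline
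$n/24$&--&$n^{3/4}/312$&$1.35\,n^{3/4}$&$1.42\,n^{3/4}$\\
$\frac1{28}n^{2/3}\sqrt{\log n}$&$n^{2/3}/28$&$n^{3/4}/312$&$27\,n^{5/6}/\sqrt{\log n}$&$29\,n^{5/6}/\sqrt{\log n}$\\
$\sqrt n\log n$&$n^{2/3}/28$&$n^{3/4}/312$&$0.99\,n/\log n$&$1.01\,n/\log n$
\end{tabular}
\end{center}

Past the threshold, $\Gamma$ measures how far GPM can be from optimality. This remains true up to noise of order $n$ in both norms.

\begin{theorem}\label{thm:approx}
Let $C\in\class$ with $\beta\le1/2$ and $\eta\le1/24$, and let $|z^*x^{(0)}|\ge n/2$, as holds for the eigenvector estimator. Set $R_k=2^{1-k}\sqrt n+80\,\Gamma$. For every global optimum $\hat x$ and all $k\ge0$,
\[
d(x^{(k)},\hat x)\le R_k,\qquad f(\hat x)-f(x^{(k+1)})\le3\eta nR_k^2 .
\]
\end{theorem}

For $\alpha\le\eps n$ and $\Gamma\ge1$, GPM thus attains an optimality gap $O(\eps n\Gamma^2)$ in $O(\log n)$ iterations. With $\rho=\beta$, this is a relative error of order $\eps^3\min(\eps,\beta)^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a guarantee of smaller order once $\Gamma$ is polynomially large.

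\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $\eps,\beta\in(0,1]$ be rational numbers which depend on $n$ and are computable in time polynomial in $n$. Suppose that $\Gamma=\Gamma(\eps,\beta)$ exceeds a fixed positive power of $n$ for all large $n$. Then it is NP-hard to compute $\max f$ within additive error $c\,\eps n\Gamma^2$ for rational matrices promised to lie in $\class$.
\end{theorem}

In terms of exponents, suppose that $\op{\Delta}\le n^{p}$ and $\|\Delta z\|_\infty\le n^{q}$ with $p,q<1$. For large $n$, GPM solves \eqref{eq:P} if $p+\min(p,q)<3/2$. The problem is NP-hard if $p+\min(p,q)>3/2$.

It is observed in \cite{boumal} that the initialization matters little in practice. Our last theorem proves this for arbitrary noise, provided that the inertia is somewhat larger than $\op{\Delta}$. It needs no assumption on $\Delta z$.

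\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ with the following property. Fix $z$, $\Delta$ and $0<\alpha\le cn$ such that
\[
\op{\Delta}\le\frac{c\,\alpha}{K\sqrt{\log n}},\qquad\text{where}\quad K=\Big\lceil\frac{\log n}{\log(n/\alpha)}\Big\rceil .
\]
If $x^{(0)}$ is uniform on $\Cn_1$, then $|z^*x^{(K+1)}|\ge n/2$ except with probability $O(\sqrt{\alpha/(nK)}+n^{-1/2})$, which is always $O(1/\sqrt{\log n})$.
\end{theorem}

Theorems~\ref{thm:gpm} and~\ref{thm:approx} can then be applied from $x^{(K+1)}$. If $\op{\Delta}=o(n/\log^{3/2}n)$, we may take $\alpha=o(n)$, so a random start reaches the threshold $\Gamma=1$ as well. In the first two rows of the table, $\alpha=n^{6/7}$ is admissible and eight iterations replace the eigenvector computation.

\subsection*{Related work}

Spectral and semidefinite relaxations of \eqref{eq:P} were studied by Singer \cite{singer}, and GPM comes from Journ\'ee et al.\ \cite{journee}. Without a promise on $C$, the problem is NP-hard \cite{zhanghuang}. Bandeira, Boumal and Singer \cite{bbs} proved tightness of the semidefinite relaxation under deterministic conditions allowing $\op{\Delta}$ of order $n^{3/4}$. We use their dual certificate. The exponent $3/4$ recurs in \cite{lys} and in deterministic results for orthogonal groups \cite{ling20,zws}. Guzel, McRae and Zhang \cite[Lemma~8]{gmz} prove uniqueness and exactness of the certificate in a factored least-squares model. Like us, they treat the action of the noise on the signal separately from its operator norm. We know of no earlier sharp threshold, or matching bounds on the optimality gap, in the worst-case model.

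Random noise is more forgiving. For $\Delta=\sigma W$ with $W$ a Gaussian Wigner matrix, Zhong and Boumal \cite{zb} prove linear convergence of GPM for $\sigma\lesssim\sqrt{n/\log n}$, using the independence of the entries. We do not enlarge this range of $\sigma$. Corollary~\ref{cor:semi} shows that their conclusion survives an additional adversarial perturbation, and Theorem~\ref{thm:sharp} shows that it cannot follow from the two norms alone. Ling \cite{ling23} and McRae \cite{mcrae} derive benign landscapes from the conditioning of the certificate at an optimum. The hypothesis of Theorem~\ref{thm:landscape} involves only $z$ and $\Delta$.

Several of our tools have precedents. GPM is analyzed as a contraction in \cite{zb}, and A.~Y.~Zhang \cite{ayzhang} compares fixed points by setting aside the coordinates where $Cx$ is small. The test directions in Lemma~\ref{lem:socp} are in the spirit of \cite{bbv,lxb}. W.~Zhang and Cui \cite{zc} analyze a random start for $O(3)$ synchronization without inertia, for Gaussian noise with $\sigma\le\sqrt n\,e^{-O(\sqrt{\log n})}$. They too compare the iterates with a process from which the signal is removed. They control it by conditioning on the Gaussian matrix, whereas our only source of randomness is $x^{(0)}$.

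\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\inner uv=\Re(u^*v)$, $\odot$ for the entrywise product and $\one$ for the all-ones vector. Constants hidden in $O(\cdot)$ are absolute. The change of variables $x\mapsto\bar z\odot x$ preserves all hypotheses and commutes with GPM. In Sections~\ref{sec:socp}--\ref{sec:random} we therefore take $z=\one$, and we set
\[
m(x)=\one^*x/n,\qquad A=\Delta/n,\qquad a=\alpha/n,\qquad B=A+aI .
\]
Thus $\tilde Cx/n=m(x)\one+Bx$, with $\op{A}\le\eps$ and $\op{B}\le\eta$. To \emph{rotate} $x$ is to multiply it by a global phase. Rotations commute with $T$.

\section{The multipliers at second-order critical points}\label{sec:socp}

One identity in the plane is used throughout. The inequality which follows from it is the Euclidean case of that of Dunkl and Williams \cite{dw}.

\begin{lemma}\label{lem:scalar}
Let $w=tp$ and $w'=t'p'$, with $t,t'\in\mathbb R$ and $p,p'\in\mathbb C$ of modulus one. Then
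\[
\inner{w'-w}{p'-p}=\tfrac12(t+t')|p'-p|^2,\qquad(t+t')|p'-p|\le2|w'-w| .
\]
\end{lemma}

\begin{proof}
Both sides of the identity equal $(t+t')(1-\inner p{p'})$. Cauchy--Schwarz gives the inequality.
\end{proof}

A point $x\in\Cn_1$ is \emph{second-order critical} if there are multipliers $\lambda\in\mathbb R^n$ such that $S=n\Diag(\lambda)-C$ satisfies
\begin{equation}\label{eq:socp}
Sx=0,\qquad(s\odot x)^*S(s\odot x)\ge0\quad\text{for all }s\in\mathbb R^n .
\end{equation}
Global optima have this property \cite[Lemma~13]{boumal}. Since $Sx=0$ gives $f(x)=n\sum_j\lambda_j$, we have
\begin{equation}\label{eq:gap}
f(x)-f(y)=y^*Sy\qquad\text{for all }y\in\Cn_1 .
\end{equation}
We start with a rough localization.

\begin{lemma}\label{lem:socp}
Let $\eps\le1/12$, and let $x$ be second-order critical, rotated so that $m=m(x)\ge0$. Set $u=x-\one$ and $q=\|u\|/\sqrt n$. Then $\lambda_j\ge-\eps$ for all $j$, $q\le1/5$, $m\ge1-\eps/4$, and
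\begin{equation}\label{eq:energy}
\tfrac12\sum_j(\lambda_j+m)|u_j|^2=\inner u{Ax}.
\end{equation}
\end{lemma}

\begin{proof}
Taking a coordinate vector for $s$ in \eqref{eq:socp} gives $n\lambda_j\ge C_{jj}\ge-\eps n$. Adding the inequalities for $s=\Re x$ and $s=\Im x$ gives
\[
n^2(m^2+\eps)\ge f(x)=n\sum_j\lambda_j\ge\|\Re x\|^4+\|\Im x\|^4-\eps n^2\ge n^2(\tfrac12-\eps),
\]
so $m\ge1/2$. The equation $Sx=0$ reads $\lambda_jx_j-m=(Ax)_j$. Lemma~\ref{lem:scalar} with $w=m\cdot1$ and $w'=\lambda_jx_j$ yields \eqref{eq:energy}. Since $\|Ax\|\le\eps\sqrt n$, it follows that $q\le2\eps/(m-\eps)\le2/5$. Then $m=1-q^2/2\ge11/12$. The same bound now gives $q\le12\eps/5\le1/5$, and so $1-m=q^2/2\le\eps/4$.
\end{proof}

The next lemma takes the place of \cite[Lemma~12]{boumal}, the bottleneck of that paper. It rests on two observations. The displacement $u$ is controlled by $\Delta z$, which can be much smaller than $\op{\Delta}$ suggests. Moreover, a definite part of $Au$ must point along $\one$, and only the remainder can concentrate on a few coordinates.

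\begin{lemma}\label{lem:key}
Let $\eps\le1/12$ and $\kappa=1-\beta-4\eps>0$. For every second-order critical point there is $r\in\Cn$ such that
\[
\|r\|\le\Gamma/\kappa\qquad\text{and}\qquad\lambda_j\ge1-\beta-3\eps-|r_j|\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Keep the notation of Lemma~\ref{lem:socp} and let $b=A\one$, so that $\|b\|_\infty\le\beta$ and $\|\Im b\|\le\rho\sqrt n$. From $\lambda_j\ge-\eps$ and $\lambda_jx_j=m+b_j+(Au)_j$,
\begin{equation}\label{eq:lam}
\lambda_j\ge|\lambda_j|-2\eps\ge m-\beta-2\eps-|(Au)_j| .
\end{equation}
Insert this in \eqref{eq:energy}. Since $|u_j|\le2$, we have $\frac12\sum_j|(Au)_j||u_j|^2\le\eps\|u\|^2$. Also $\inner u{Ax}\le\inner ub+\eps\|u\|^2$. Hence
\begin{equation}\label{eq:ub}
\inner ub\ge(m-\tfrac\beta2-3\eps)\|u\|^2\ge(\kappa+\tfrac\beta2)\|u\|^2 .
\end{equation}
On the other hand, $\Re u_j=-|u_j|^2/2$, so $\inner ub\le\frac\beta2\|u\|^2+\rho\sqrt n\|u\|$. Together these give $\kappa q\le\rho$.

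Write $Au=\mu\one+r$ with $\one^*r=0$. Since $A$ is Hermitian, $\mu=b^*u/n$. By \eqref{eq:ub} and $\|b\|\le\eps\sqrt n$, we get $\kappa q^2\le|\mu|\le\eps q$. In particular $t=\kappa q$ is at most $\min(\rho,\eps)$, and
\[
\|r\|^2=\|Au\|^2-n|\mu|^2\le n(\eps^2q^2-\kappa^2q^4)=\frac{nt^2(\eps^2-t^2)}{\kappa^2}\le\frac{\Gamma^2}{\kappa^2}.
\]
To finish, use $m\ge1-\eps/4$ and $|(Au)_j|\le|\mu|+|r_j|\le\eps/5+|r_j|$ in \eqref{eq:lam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
The hypothesis gives $\eps\le1/12$ and $\kappa=\sqrt\Gamma+\gamma-4\eps>\sqrt\Gamma$. Thus $\|r\|\le\sqrt\Gamma$ in Lemma~\ref{lem:key}, and at every second-order critical point $x$,
\begin{equation}\label{eq:margin}
\lambda_j\ge\gamma-3\eps\ge\tfrac34\gamma\ge9\eps\qquad\text{for all }j .
\end{equation}
Since $m(x)\ne0$, every $y\in\Cn$ is a multiple of $x$ plus a vector $\delta$ with $\one^*\delta=0$. Then
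\[
y^*Sy=\delta^*S\delta=n\sum_j\lambda_j|\delta_j|^2-\delta^*\Delta\delta\ge8\eps n\|\delta\|^2 .
\]
By \eqref{eq:gap}, $f(y)<f(x)$ for each $y\in\Cn_1$ which is not a multiple of $x$.
\end{proof}

The proof shows that $S\succeq0$ has rank $n-1$. Hence $xx^*$ is also the unique solution of the semidefinite relaxation \cite[\S4.2]{bbs}.

\section{The generalized power method}\label{sec:gpm}

Assume $\eta\le1/12$ in this section, as is the case in Theorems~\ref{thm:gpm} and~\ref{thm:approx}. We first check that GPM preserves alignment with the signal.

\begin{lemma}\label{lem:align}
If $|m(x)|\ge2\eta$, then $|m(T(x))|\ge1/2$. If $|m(x)|\ge1/2$, then $|m(T(x))|\ge17/18$. The eigenvector estimator $\hat v$ satisfies $|m(\hat v)|\ge1/2$.
\end{lemma}

\begin{proof}
Rotate $x$ so that $m=m(x)>0$. Apply Lemma~\ref{lem:scalar} to the entries of $m\one$ and $m\one+Bx$. This gives $m\|T(x)-\one\|\le2\eta\sqrt n$, and so
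\[
1-|m(T(x))|\le\|T(x)-\one\|^2/(2n)\le2\eta^2/m^2 .
\]
The first two claims follow. By \cite[Lemma~6]{boumal}, $d(z,\hat v)\le8\op{\Delta}/\sqrt n$. Hence $|m(\hat v)|\ge1-32\eps^2\ge1/2$.
\end{proof}

Fix a global optimum $\hat x$ with multipliers $\lambda$, rotated so that $\hat m=m(\hat x)>0$. Lemma~\ref{lem:socp} gives $\hat m\ge47/48$. We measure errors by
\[
\ell(x)=\Big\|\frac x{m(x)}-\frac{\hat x}{\hat m}\Big\| ,
\]
which is invariant under rotations of $x$. With this normalization, the signal term cancels exactly when we compare one step from $x$ with one step from $\hat x$.

\begin{lemma}\label{lem:step}
Let $x\in\Cn_1$ with $m=m(x)\ge1/2$. Then
\begin{equation}\label{eq:ell}
m\hat m\,\ell(x)\le d(x,\hat x)\le\ell(x)\le2\sqrt n .
\end{equation}
Moreover, with $\delta=T(x)-\hat x$, there is $v\in\Cn$ such that
\begin{equation}\label{eq:step}
\|v\|\le\eta\hat m\,\ell(x),\qquad\lambda_j|\delta_j|\le2|v_j|\ \text{ for all }j,\qquad\ell(T(x))\le\frac{18\|\delta\|}{17\hat m}.
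\end{equation}
\end{lemma}

\begin{proof}
The vector $\zeta=x-(m/\hat m)\hat x$ has norm $m\,\ell(x)$ and is orthogonal to $\one$. Thus $|\hat x^*\zeta|^2=|(\hat x-\hat m\one)^*\zeta|^2\le n(1-\hat m^2)\|\zeta\|^2$. The distance from $x$ to the line $\mathbb C\hat x$ equals the distance from $\zeta$ to that line, so it is at least $\hat m\|\zeta\|$. This is the first inequality in \eqref{eq:ell}. The second holds because $x$ and $\hat x$ are the projections of $x/m$ and $\hat x/\hat m$ onto the convex set $\{y:\|y\|_\infty\le1\}$. For the third, $\|x/m-\one\|^2=n(m^{-2}-1)\le3n$, and likewise $\|\hat x/\hat m-\one\|^2\le n/16$.

Now set
\[
w=\tilde C\hat x/n=\hat m\one+B\hat x,\qquad w'=(\hat m/m)\tilde Cx/n=\hat m\one+(\hat m/m)Bx .
\]
Then $v=w'-w=\hat mB(x/m-\hat x/\hat m)$ satisfies the first bound in \eqref{eq:step}. We have $w_j=(\lambda_j+a)\hat x_j$ and $w'_j=|w'_j|T(x)_j$, so Lemma~\ref{lem:scalar} gives the second. The third follows from Lemma~\ref{lem:align} and from \eqref{eq:ell} applied to a rotation of $T(x)$.
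\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpm}]
Uniqueness follows from Theorem~\ref{thm:landscape}. By Lemma~\ref{lem:align}, every iterate $x$ satisfies the hypothesis of Lemma~\ref{lem:step} after a rotation. By \eqref{eq:margin} and \eqref{eq:step}, $\|\delta\|\le8\eta\hat m\,\ell(x)/(3\gamma)$. Hence $\ell(T(x))\le(3\eta/\gamma)\ell(x)$. Iterate and use \eqref{eq:ell}.
\end{proof}

Past the threshold, some multipliers may be small, but Lemma~\ref{lem:key} limits their number to $O(\Gamma^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Here $\kappa\ge1/3$ and $1-\beta-3\eps\ge3/8$. Let $J=\{j:\lambda_j<1/5\}$. In Lemma~\ref{lem:key}, we have $\|r\|\le3\Gamma$ and $|r_j|>7/40$ on $J$. Thus $2\sqrt{|J|}\le35\,\Gamma$.

Let $x$ be the rotation of $x^{(k)}$ with $m(x)\ge1/2$. Using \eqref{eq:step} off $J$ and $|\delta_j|\le2$ on $J$,
\[
\|\delta\|\le10\|v\|+2\sqrt{|J|}\le\tfrac5{12}\hat m\,\ell(x)+35\,\Gamma .
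\]
Hence $\ell(T(x))\le\frac12\ell(x)+40\,\Gamma$. By induction $\ell(x^{(k)})\le R_k$, which proves the first claim. It also gives $\|v\|\le\eta R_k$ and $\|\delta\|\le R_k$. By \eqref{eq:gap}, $S\hat x=0$ and $C\succeq-\eps nI$,
\[
f(\hat x)-f(T(x))=\delta^*S\delta\le n\sum_j\lambda_j|\delta_j|^2+\eps n\|\delta\|^2\le2n\|v\|\|\delta\|+\eps n\|\delta\|^2\le3\eta nR_k^2 .\qedhere
\]
\end{proof}

The vector $z$ in Theorem~\ref{thm:gpm} need not be the true signal. Choosing it well combines random and adversarial noise. Up to constants, the next statement contains the noise regimes of both \cite{zb} and \cite{lys}.

\begin{corollary}\label{cor:semi}
Let $W$ be Hermitian, with zero diagonal and independent standard complex Gaussian entries above it. There is an absolute constant $c>0$ such that, for $0<\sigma\le c\sqrt{n/\log n}$, the following holds with probability $1-O(n^{-2})$. For all $\alpha\le cn$ and all Hermitian $E$ with
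\[
\op{E}\le c\min(n^{3/4},n/\sigma),\qquad\|Ez\|_\infty\le cn,
\]
GPM on $C=zz^*+\sigma W+E$ converges linearly from the eigenvector estimator to the unique global optimum.
\end{corollary}

\begin{proof}
Let $z'$ be the optimum for $C_0=zz^*+\sigma W$, rotated so that $z^*z'\ge0$. Zhong and Boumal prove that, with probability $1-O(n^{-2})$,
\[
\op{W}=O(\sqrt n),\qquad\|z'-z\|=O(\sigma),\qquad\|Wz'\|_\infty=O(\sqrt{n\log n});
\]
see \cite[\S1, Lemma~9, Thms.~7 and~17]{zb}. Write $C=z'z'^*+\Delta'$. Then $\op{\Delta'}\le O(\sigma\sqrt n)+\op{E}$. Let $\lambda'$ be the multipliers of $z'$ for $C_0$, so that
\[
\Delta'z'=n(\lambda'-\one)\odot z'+Ez' .
\]
Since $n\lambda'_j\ge(C_0)_{jj}>0$, we have $n\lambda'_j=|(C_0z')_j|=n+O(\sigma^2+\sigma\sqrt{n\log n})$. Also $\|Ez'\|_\infty\le cn+O(\sigma\op{E})$. So the pair $(z',\Delta')$ admits $\eps=O(\sigma/\sqrt n)+\op{E}/n=O(c)$ and $\beta=O(c)$. As $\lambda'$ is real, only $Ez'$ contributes to $\Im(\bar z'\odot\Delta'z')$, and we may take $\rho=\op{E}/n$. Therefore
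\[
\Gamma\le\sqrt n\,\eps\rho=O\big(\sigma\op{E}/n+\op{E}^2/n^{3/2}\big)=O(c),
\]
and Theorem~\ref{thm:gpm} applies if $c$ is small.
\end{proof}

\section{About random initialization}\label{sec:random}

We work under the hypotheses of Theorem~\ref{thm:random}, with $c\le10^{-8}$ small enough. Let $E=\Delta/\alpha$ and $h=1/(20K)$, so that $\op{E}\le c/(K\sqrt{\log n})\le h$. Let $P$ denote entrywise normalization. GPM reads
\[
x^{(k+1)}=P\big(x^{(k)}+Ex^{(k)}+\mu_k\one\big),\qquad\mu_k=m(x^{(k)})/a .
\]
The phases assigned to zero entries will play no role. We compare GPM with a sequence which ignores the signal:
\[
y^{(0)}=x^{(0)},\qquad y^{(k+1)}=U(y^{(k)}),\qquad U(y)=P\big(y+\chi(Ey)\big),
\]
where $\chi$ projects each entry onto the disc of radius $h$. The truncation makes $U$ globally Lipschitz, and we show that it is rarely active.

\begin{lemma}\label{lem:null}
Let $\omega=\sqrt{a/K}$. With probability $1-O(\omega+n^{-1/2})$, we have $|\mu_0|\ge(aKn)^{-1/2}$ and, for all $0\le k\le K$,
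\[
\|Ey^{(k)}\|_\infty\le h,\qquad|m(y^{(k)}\odot y^{(k)})|\le\tfrac12,\qquad|m(y^{(k)})|\le2^k|\mu_0|/2000 .
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. The uniform law on $\Cn_1$ is the image of the standard Gaussian law on $\mathbb R^n$ under the entrywise map $t\mapsto e^{2\pi\ii\Phi(t)}$, which is $\sqrt{2\pi}$-Lipschitz. Apply Gaussian concentration \cite{ledoux} to real and imaginary parts. Every $L$-Lipschitz $F\colon\Cn_1\to\mathbb C$ of mean zero then satisfies
\begin{equation}\label{eq:conc}
\mathbb P(|F|>t)\le4\exp\big(-t^2/(8\pi L^2)\big).
\end{equation}

By Lemma~\ref{lem:scalar}, $P$ is $(1-h)^{-1}$-Lipschitz on numbers of modulus at least $1-h$. So $U$ is $\frac{1+h}{1-h}$-Lipschitz, and $y^{(k)}$ is a $2$-Lipschitz function of $y^{(0)}$ for $k\le K$. Next,
\[
U(y)_j-y_j=y_j\,\psi\big(\bar y_j\,\chi(Ey)_j\big),\qquad\psi(t)=P(1+t)-1 .
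\]
The function $\psi$ vanishes at $0$ and is $(1-h)^{-1}$-Lipschitz for $|t|\le h$. Hence $y\mapsto U(y)-y$ has Lipschitz constant at most $3h/(1-h)\le4h$. By telescoping, $y^{(k)}-y^{(0)}$ is $8hk$-Lipschitz.

Consequently, the functions $(Ey^{(k)})_j$, $m(y^{(k)}\odot y^{(k)})$ and $m(y^{(k)}-y^{(0)})$ have Lipschitz constants at most $2\op{E}$, $4/\sqrt n$ and $8hk/\sqrt n$. All have mean zero, since $U$ commutes with rotations and the law of $y^{(0)}$ is invariant under them. We have $h\ge\op{E}\sqrt{\log n}/(20c)$ and $K\le1+\log n$. By \eqref{eq:conc} and a union bound, the first two displayed claims therefore fail with probability $O(1/n)$.

The Berry--Esseen theorem for $\Re\,m(y^{(0)})$ shows that $|m(y^{(0)})|\ge\omega/\sqrt n$ except with probability $O(\omega+n^{-1/2})$. This is the bound on $|\mu_0|$. Finally, \eqref{eq:conc} and $e^{-t}\le1/t$ give
\[
\sum_{k=1}^K\mathbb P\Big(|m(y^{(k)}-y^{(0)})|>\frac{2^k\omega}{4000\,a\sqrt n}\Big)=O\Big(\frac{h^2a^2}{\omega^2}\sum_{k\ge1}\frac{k^2}{4^k}\Big)=O(\omega^2).
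\]
Outside these events, $|m(y^{(k)})|\le a|\mu_0|+2^k|\mu_0|/4000\le2^k|\mu_0|/2000$.
\end{proof}

The second claim says that the entries of $y^{(k)}$ do not cluster along one line of the plane. Adding a constant $\mu$ before normalizing must then move their mean by an amount of order $|\mu|$.

\begin{lemma}\label{lem:amplify}
Let $x,y\in\Cn_1$ and $0<|\mu|\le4$. Set $x^+=P(x+Ex+\mu\one)$ and $y^+=P(y+Ey)$. Suppose that $\|Ey\|_\infty\le h$, $|m(y^+\odot y^+)|\le1/2$ and $\|x-y\|\le10^{-4}|\mu|\sqrt n$. Then
\[
\|x^+-y^+\|\le3|\mu|\sqrt n,\qquad|m(x^+)-m(y^+)|\ge|\mu|/400 .
\]
\end{lemma}

\begin{proof}
Let $w=y+Ey$, $w'=x+Ex+\mu\one$ and $\delta=x^+-y^+$. Then $v=w'-w=\mu\one+\zeta$ with $\|\zeta\|\le2\cdot10^{-4}|\mu|\sqrt n$. Since $|w_j|\ge19/20$, Lemma~\ref{lem:scalar} gives the first claim.

Let $t_j=|\Im(\bar y_j^+v_j)|$. As $\bar y_j^+w_j$ is real, $t_j=|\Im(\bar y_j^+w'_j)|\le|w'_j||\delta_j|$. By Cauchy--Schwarz, $\|w'\|_1\le6n$ and the identity in Lemma~\ref{lem:scalar},
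\[
\Big(\sum_jt_j\Big)^2\le\|w'\|_1\sum_j|w'_j||\delta_j|^2\le12n\inner v\delta .
\]
On the other hand,
\[
|\mu|\sum_j|\Im(\bar y_j^+\mu)|\ge\sum_j\big(\Im(\bar y_j^+\mu)\big)^2=\frac n2\Big(|\mu|^2-\Re\big(\bar\mu^2m(y^+\odot y^+)\big)\Big)\ge\frac{n|\mu|^2}4 .
\]
So $\sum_jt_j\ge n|\mu|/4-\|\zeta\|_1\ge n|\mu|/5$. Therefore
\[
n|\mu|^2/300\le\inner v\delta\le n|\mu||m(\delta)|+\|\zeta\|\|\delta\|\le n|\mu||m(\delta)|+6\cdot10^{-4}n|\mu|^2,
\]
which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Work on the event of Lemma~\ref{lem:null}, where the truncation is inactive. Suppose that $|\mu_k|\le4$ for all $k\le K$. We show by induction on $k\le K$ that
\begin{equation}\label{eq:growth}
|\mu_k|\ge(10/\sqrt a)^k|\mu_0|,\qquad\|x^{(k)}-y^{(k)}\|\le10^{-4}|\mu_k|\sqrt n .
\end{equation}
This is clear for $k=0$. If it holds for some $k<K$, then $|m(y^{(k+1)})|\le2^k|\mu_0|/1000\le|\mu_k|/1000$. Lemma~\ref{lem:amplify} yields
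\[
a|\mu_{k+1}|=|m(x^{(k+1)})|\ge|\mu_k|/400-|\mu_k|/1000\ge|\mu_k|/1000 .
\]
As $a\le10^{-8}$, we get $|\mu_{k+1}|\ge(10/\sqrt a)|\mu_k|\ge10^5|\mu_k|$. With the first claim of Lemma~\ref{lem:amplify}, this proves \eqref{eq:growth} for $k+1$.

By the choice of $K$, we have $a^{-K/2}\ge\sqrt n$. So \eqref{eq:growth} gives $|\mu_K|\ge10^K/\sqrt{aK}>4$, a contradiction. Hence $|m(x^{(k)})|>4a$ for some $k\le K$. Since $\op{A}\le a$, Lemma~\ref{lem:align} applies with $\eta=2a$ and gives $|m(x^{(K+1)})|\ge1/2$. For the last assertion, $\omega^2\le a\log(1/a)/\log n\le1/\log n$.
\end{proof}

\section{About sharpness of the threshold}\label{sec:sharp}

Both lower bounds come from one construction. We take a real matrix whose dominant part is $yy^\top$, where $y$ is close to $z$ but vanishes on a few coordinates. A rank-two term hides this defect from $\Delta z$. The norm constraints leave room for a number of such coordinates of order $\Gamma^2$. One of them is enough to defeat GPM.

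\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\vartheta>1$ with $\Gamma(\eps,\beta)\ge\vartheta^2$ for large $n$. Let $\tau=\min(\beta,\eps/\sqrt2)$ and $s=\tau/\vartheta$. From $n\tau^2(\eps^2-\tau^2)\ge\vartheta^4$ we obtain
\begin{equation}\label{eq:s}
s\le\beta/\vartheta,\qquad s^2+\frac1{ns^2}\le\eps^2/\vartheta^2 .
\end{equation}
In particular, $s\to0$ and $ns^2\to\infty$.

Let $g$ be the last coordinate vector, $y=\one-g$ and $M=2\lfloor(n-1)/2\rfloor$. Let $w$ consist of $M/2$ entries $1$, then $M/2$ entries $-1$, then zeros. With $\theta=\arcsin s$ and $t=n/(Ms)$, define
\[
C_0=yy^\top+t(gw^\top+wg^\top),\qquad z_j=e^{\ii\theta w_j}\ \ (j<n),\qquad z_n=\ii .
\]
Note that $t\sim1/s=o(ns)$.

\emph{The two norms.} We have $\|z-y-\ii sw\|\le1+s^2\sqrt n=o(s\sqrt n)$. So, up to $o(sn)$ in operator norm, $\Delta=C_0-zz^*$ equals $vw^*+wv^*$ with $v=tg+\ii sy$. Since $v$ and $w$ are orthogonal,
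\[
\op{\Delta}=\|v\|\|w\|+o(sn)=(1+o(1))\,n\sqrt{s^2+1/(ns^2)} .
\]
Next, $w^\top z=\ii Ms$, so $(\Delta z)_n=\ii tMs-\ii n=0$. For $j<n$,
\[
|(\Delta z)_j|=|y^\top z+\ii tw_j-nz_j|\le n|1-z_j|+1+ns^2+t\le(1+o(1))ns .
\]
By \eqref{eq:s}, both constraints defining $\class$ hold strictly for large $n$. Fix such an $n$. All sufficiently small Hermitian perturbations of $C_0$ lie in $\class$.

\emph{No sign vector is optimal.} The cost for $C_0$ is $f_0(x)=|y^\top x|^2+2t\,\Re(\bar x_n\,w^\top x)$. Let $x\in\{\pm1\}^n$, and suppose that the less frequent sign occurs $l\le(n-1)/2$ times among its first $n-1$ entries. As $t=o(n)$,
\[
f_0(x)\le(n-1-2l)^2+4tl\le(n-1)^2 .
\]
Now take $x_j=e^{\ii\phi w_j}$ for $j<n$ and $x_n=\ii$. At $\phi=0$, the cost equals $(n-1)^2$ and has derivative $2tM>0$. So $\max f_0>(n-1)^2$.

\emph{Part (a).} Let $C=C_0+\omega(gy^\top+yg^\top)$ with $\omega>0$ small. By continuity, still no sign vector is optimal. The eigenvalues of $C_0$ are $n-1$, with eigenvector $y$, together with $0$ and $\pm t\sqrt M=o(n)$. So the top eigenvalue of $C$ is simple and positive, with a real eigenvector $u$ close to $y$. If $u_n$ were zero, the first $n-1$ rows of the eigenvector equation would make $u$ a multiple of $y$. The last row would then read $\omega\,y^\top u=0$, which is false. Thus $u$ has no zero entry, and the eigenvector estimator is a rotation of a sign vector. Since $C$ is real, so are all the iterates. This proves $\sup_kf(x^{(k)})<\max f$. If $x$ is optimal, then so is $\bar x$. The two differ by more than a rotation, since otherwise $x$ would be a rotation of a sign vector.

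\emph{Part (b).} Consider the Hermitian form $\varphi(x)=\Im\big(x_n\overline{y^\top x}\big)$. Let $x$ maximize $f_0$, rotated so that $y^\top x\ge0$. Then $(y^\top x)^2>(n-1)^2-2tn>t^2$. If $\varphi(x)=0$, then $x_n$ is real, and $(C_0x)_j=y^\top x+tw_jx_n$ is real and nonzero for $j<n$. The first-order condition would make $x$ a sign vector, which is impossible. So $\varphi$ does not vanish on the maximizers of $f_0$. It takes both signs there, because $\varphi(\bar x)=-\varphi(x)$.

Let $f=f_0+\omega\varphi$ with $\omega>0$ small. By compactness, the maximum of $f_0$ on $\{\varphi=0\}$ is less than $\max f_0$. Hence the maximum of $f$ on $\{\varphi\le0\}$ is attained at a point with $\varphi<0$. This point is a local maximizer of $f$, and its value is below $\max f_0$. But $\max f>\max f_0$.
\end{proof}

With many hidden coordinates, there is room for an instance of the following problem. The lemma is proved in Appendix~\ref{app:hard}.

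\begin{lemma}\label{lem:apx}
There is an absolute constant $c_1>0$ such that, given a rational symmetric $N\times N$ matrix with $0\preceq H\preceq I$, it is NP-hard to compute $\mathrm{val}(H)=\max_{x\in\mathbb C^N_1}x^*Hx$ within $c_1N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $s=\min(\eps,\beta)/16$ and $p_0=ns^2\eps^2/144$. By \eqref{eq:Gamma}, $p_0\ge(\Gamma/192)^2$. Given $H$ as in Lemma~\ref{lem:apx}, we can therefore choose an even $n$, polynomial in $N$, with $p_0\ge2N$. Replacing $H$ by a direct sum of copies of itself preserves $\mathrm{val}(H)/N$, so we may assume $p_0/4\le N\le p_0/2$.

Set $p=2N$ and $M=n-p\ge n/2$. Let $y$ be the indicator vector of the first $M$ coordinates and $g=\one-y$. Let $w$ consist of $M/2$ entries $1$, then $M/2$ entries $-1$, then zeros. Let $G$ be zero except for its last $p\times p$ diagonal block, which is
\[
\frac{\eps n}8\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.
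\]
With $b=9/s^2$ and $t=(n+bp)/(Ms)$, define
\[
C=yy^\top+t(gw^\top+wg^\top)-b\,gg^\top+G,\qquad z=\sqrt{1-s^2}\,y+\ii sw+\ii g\in\Cn_1 .
\]
The matrix $C$ is rational and computable in polynomial time. We have $bp\le\eps n/16$, so $t\le3/s$ and $t^2\le b$.

We check that $C\in\class$. Since $\|y-z\|^2\le2Ms^2+p\le3ns^2$, we have $\op{yy^\top-zz^*}\le2\sqrt3\,ns\le\eps n/4$. The other three terms of $C$ have norms $t\sqrt{pM}$, $bp$ and $\op{G}$, each at most $\eps n/4$. So $\op{\Delta}\le\eps n$. Using $Gz=0$ and $tMs-bp=n$,
\[
\Delta z=Cz-nz=-p\sqrt{1-s^2}\,y+\ii(tp-ns)w .
\]
Both $p$ and $tp$ lie in $[0,ns]$. Hence $\|\Delta z\|_\infty\le\sqrt2\,ns\le\beta n$.

Now let $x\in\Cn_1$, and let $x',x''\in\mathbb C^N_1$ be its last two blocks. Since $t^2\le b$, we have $2t|g^\top x||w^\top x|-b|g^\top x|^2\le|w^\top x|^2$. By Bessel's inequality on the first $M$ coordinates, and since $H\succeq0$,
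\[
f(x)\le|y^\top x|^2+|w^\top x|^2+\frac{\eps n}8(x'-x'')^*H(x'-x'')\le M^2+\frac{\eps n}2\mathrm{val}(H).
\]
Equality holds when the first $M$ entries equal $1$ and $x'=-x''$ is optimal for $H$, because then $w^\top x=g^\top x=0$. So computing $\max f$ within $c_1\eps nN/2$ gives $\mathrm{val}(H)$ within $c_1N$. As $N\ge(\Gamma/384)^2$, the theorem follows.
\end{proof}

\section{Perspectives and conclusions}

For noise which is $o(n)$ in both norms, the single number $\Gamma$ describes the worst case of \eqref{eq:P}. Below $\Gamma=1$, the optimum is unique, it is the only second-order critical point, and GPM finds it. Above $\Gamma=1$, each of these properties can fail. When $\Gamma$ is polynomially large, the worst-case optimality gap of GPM is within a constant factor of the best achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$.

Three questions remain. First, we have not found the exact constant when $\eps$ or $\beta$ stays bounded away from zero, as in the first row of the table. Second, for $1<\Gamma\le n^{o(1)}$, GPM can fail but we prove no hardness, and other algorithms may succeed. Third, Theorem~\ref{thm:random} needs more inertia than the choice $\alpha\le\op{\Delta}$ of \cite{boumal}. We do not know whether an adversary can delay a random start for long under that choice.

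\appendix

\section{Hardness for matrices of bounded norm}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:apx}]
Let $L$ be the Laplacian of a $3$-regular graph on $\nu$ vertices, so that $0\preceq L\preceq6I$. The number $V=\max_{s\in\{\pm1\}^\nu}s^\top Ls$ is four times the size of a maximum cut, and $V\ge3\nu$. On $3$-regular graphs, this size is NP-hard to approximate within some constant factor greater than one \cite{bk}. Hence there is $c_2>0$ such that computing $V$ within $c_2\nu$ is NP-hard.

We encode each sign by two phases whose sum is forced to be close to a reference phase. For $p,q,r\in\mathbb C^\nu_1$, let $\mu$ be the mean of the entries of $r$, and define
\[
\Pi=\|r-\mu\one\|^2+\|p+q-\mu\one\|^2,\qquad\xi=\frac{p-q}{\ii\sqrt3},\qquad Q=\xi^*L\xi-\Lambda\Pi,
\]
where $\Lambda\ge2\cdot54^2/c_2$ is a fixed integer. Given signs $s$, the choice $r=\one$ and $p_j=\bar q_j=e^{\ii s_j\pi/3}$ has $\Pi=0$ and $\xi=s$. So $\max Q\ge V$.

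Conversely, take any $(p,q,r)$ and rotate it so that $\mu\ge0$. Then $\|r-\mu\one\|^2=\nu(1-\mu^2)\ge\nu(1-\mu)^2$, so $\zeta=p+q-\one$ satisfies $\|\zeta\|^2\le2\Pi$. The identity $p_jq_j(1+\bar\zeta_j)=1+\zeta_j$ gives $|p_jq_j-1|\le2|\zeta_j|$. Therefore
\[
3|\xi_j^2-1|=\big|(p_j+q_j)^2-1-4(p_jq_j-1)\big|\le11|\zeta_j| .
\]
One of $|\xi_j-1|$ and $|\xi_j+1|$ is at least $1$, so the other is at most $4|\zeta_j|$. Thus some sign vector $s$ has $\|\xi-s\|\le6\sqrt\Pi$. Since $\|\xi\|+\|s\|\le3\sqrt\nu$,
\[
Q\le s^\top Ls+108\sqrt{\nu\Pi}-\Lambda\Pi\le V+54^2\nu/\Lambda\le V+c_2\nu/2 .
\]
It is therefore NP-hard to compute $\max Q$ within $c_2\nu/2$.

Finally, $Q$ is a Hermitian form in $N=3\nu$ variables. Its matrix $H_0$ is rational and symmetric, with $\op{H_0}\le4+4\Lambda$. The matrix $H=\frac12I+H_0/(8+8\Lambda)$ satisfies $0\preceq H\preceq I$ and $\mathrm{val}(H)=N/2+\max Q/(8+8\Lambda)$. The lemma follows with $c_1=c_2/(48+48\Lambda)$.
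\end{proof}

\end{document}
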